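\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[title]{appendix}
\usepackage[authoryear,round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\numberwithin{equation}{section}

\def\E{\mathbb{E}}
\def\Pr{\mathbb{P}}
\def\R{\mathbb{R}}
\def\hG{\hat G}
\def\Go{G^{\circ}}
\def\eps{\varepsilon}
\def\cB{\mathcal{B}}
\def\cE{\mathcal{E}}
\def\cL{\mathcal{L}}
\def\cT{\mathcal{T}}
\def\sW{\mathsf{W}}
\def\sL{\mathsf{L}}
\def\1{\mathbf{1}}

\title{A Wasserstein Conditional Generator\\ as Accurate as the Empirical Measure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A conditional generator must produce a response at predictor values it has never seen, whereas the empirical measure only has to reproduce the sample. We show that, for the Wasserstein distance between joint distributions, this extra demand costs at most a universal constant factor. We construct a ReLU network that exactly solves the minimax problem of Liu, Zhou, Jiao and Huang (2021) and whose expected error is at most a numerical constant times that of the empirical measure, for every data distribution and in every dimension. A solution has to be selected, since we also show that some exact solutions are inconsistent. Compared with the bound stated by Liu et al., the resulting rate holds in a stronger metric, needs only a low-order moment, and has no logarithmic factor in total dimension three or more. On the unit cube it then matches a minimax lower bound in the sample size and both dimensions simultaneously. The generator also adapts to the intrinsic dimension of the data, with a prefactor free of the ambient dimension.
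\end{abstract}

\noindent\textbf{Keywords:} Conditional generator; Empirical measure; Minimax rate; ReLU network; Spacings; Wasserstein distance.

\section{Introduction}

Let $(X,Y)\in\R^d\times\R^q$ have law $P$. A conditional generator is a function $G$ such that $G(\eta,x)$, with $\eta$ drawn from a known noise distribution, imitates the response $Y$ at $X=x$. Its quality can be measured by the distance between $P$ and the law $P_{X,G}$ of $(X,G(\eta,X))$. In this paper, we construct from $n$ observations a ReLU network $\hG$ such that
\begin{equation}\label{intro}
\E\,W_1(P_{X,\hG},P)\le C\,\E\,W_1(P_n,P)
\end{equation}
for every $P$ with a finite first moment. Here $P_n$ is the empirical measure, $W_1$ is the $1$-Wasserstein distance and $C$ is a numerical constant. The same inequality holds in the bounded Lipschitz metric with no condition on $P$.

Our starting point is the Wasserstein generative conditional sampler of \citet{liu2021}, which is defined as a solution of an empirical minimax problem. Their main result, Theorem 3.1, states that its expected bounded Lipschitz error is at most $C(d+q)^{1/2}n^{-1/(d+q)}\log n$ when the tails of $P$ are lighter than exponential. Without a predictor, such bounds follow from the ability of a large generator to approximate $P_n$ \citep{huang2022,ylw2022}. With a predictor, a fit to the sample does not constrain the generator at a new value of $X$. Indeed, the stated bound fails for some solutions of the minimax problem (Proposition \ref{counter}).

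Several later papers obtain rates under regularity conditions on the conditional distribution. \citet{song2023} use the same loss as \citet{liu2021} and control the stochastic error uniformly over the generator class. They assume a H\"older smooth true generator and compact support, and the exponent in their Theorem 2 is at most $1/\{2(d+q+2)\}$. The stronger loss $\int W_1(P_{G(\eta,x)},P_{Y|X=x})\,dP_X(x)$ and its variants are studied by \citet{dombry2023}, \citet{benezet2024}, \citet{tang2025} and \citet{park2026}. When $x\mapsto P_{Y|X=x}$ is Lipschitz and the support is compact, the minimax rate of \citet{park2026} is $n^{-1/(d+\max\{q,2\})}$, up to a logarithm if $q=2$. This also bounds the joint loss, but only under those conditions. Matching joint laws against a class of tests is also the aim of outcome indistinguishable generation \citep{farina2026}. We know of no earlier inequality of the form \eqref{intro} for any conditional sampler.

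Inequality \eqref{intro} has several consequences. First, every bound on the expected error of the empirical measure becomes a bound for conditional sampling, with no regularity of $P_{Y|X}$ or $P_X$. Second, for $d+q\ge3$ we obtain the rate $n^{-1/(d+q)}$ in $W_1$, without a logarithm, as soon as a moment of order greater than $(d+q)/(d+q-1)$ is finite. Third, together with a lower bound it determines the minimax risk on the unit cube in these dimensions up to numerical constants. Finally, for low-dimensional data it removes the ambient dimension from the prefactor, a limitation noted by \citet{liu2021} after their Theorem 3.4.

The idea is to arrange the predictors along a short closed tour and to return the response of an adjacent observation. Each observation is then selected with a probability given by two uniform spacings, whose mean does not depend on where the observation lies. The ingredients have a history. Distribution-free blocks go back to \citet{tukey1947}, and spacing weights were used for integration by \citet{yakowitz1978}. Ordering covariates along a space-filling curve or a tour is discussed by \citet{tygert2021}. Our last layers are a univariate piecewise linear interpolant, as in \citet{ylw2022} and \citet{liu2021}. We also use a recent inequality for random matchings \citep{yangyu2026}. The main new step is Lemma \ref{spacing}, which compares a spacing-weighted empirical measure with the ordinary one when the observations depend arbitrarily on their positions.

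Section \ref{method} defines the generator. Section \ref{analysis} states the error bounds and the lower bound. Section \ref{impl} builds the network, and Section \ref{disc} discusses limitations. The remaining proofs are in the appendices.

\section{Method}\label{method}

We recall the minimax problem and explain why one of its solutions must be selected. We then describe our selection. Throughout, $p=d+q$, $\|\cdot\|$ is the Euclidean norm, and $C$ denotes a numerical constant that may change from line to line. Let $Z_i=(X_i,Y_i)\sim P$ and $\eta_i\sim P_\eta$, $i\ge0$, be independent. The indices $1,\dots,n$ form the training data, and the index $0$ is a new draw.

\begin{assumption}\label{noise}
The noise is real valued and has a known continuous distribution function $F$.
\end{assumption}

Assumption \ref{noise} is in force everywhere. An absolutely continuous noise vector is covered by using its first coordinate.

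For $0<B\le\infty$, let $d_B(\mu,\nu)$ be the supremum of $\int f\,d(\mu-\nu)$ over $1$-Lipschitz functions with $\|f\|_\infty\le B$. For finite $B$ this is the bounded Lipschitz metric used by \citet{liu2021}, and $d_B\le d_\infty=W_1$. On any Euclidean space put
\[
\rho(z,z')=\min\{\|z-z'\|,2B\}.
\]
Up to additive constants, the test functions are exactly those that are $1$-Lipschitz for $\rho$. By Kantorovich duality \citep{villani2009}, $d_B$ is the optimal transport cost for the metric $\rho$.

\subsection{The minimax problem and its solutions}

The estimator of \citet{liu2021} solves
\begin{equation}\label{minimax}
\min_G\max_D\cL_n(G,D),\qquad
\cL_n(G,D)=\frac1n\sum_{i=1}^n\{D(X_i,G(\eta_i,X_i))-D(X_i,Y_i)\},
\end{equation}
where $G$ and $D$ range over classes of ReLU networks. We only need the discriminator class to contain the zero function. The inner maximum is then nonnegative, so every admissible generator with
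\begin{equation}\label{interp}
G(\eta_i,X_i)=Y_i,\qquad i=1,\dots,n,
\end{equation}
is a global solution of \eqref{minimax}.

\begin{proposition}\label{counter}
Let $d=q=1$ and $n\ge1$.
\begin{itemize}
\item[(a)] Let $X=Y$ be uniform on $\{-1,1\}$. Let $G(\eta,x)=g(\eta)$, where $g:\R\to[-1,1]$ is a continuous piecewise linear function with $g(\eta_i)=Y_i$ for $i\le n$. Then $G$ satisfies \eqref{interp}, but $d_B(P_{X,G},P)\ge\min\{1/2,B\}$.
\item[(b)] For every estimator $\tilde G$ there is a law $P$ on $[0,1]^2$ with
\[
\E\int d_B(P_{\tilde G(\eta,x)},P_{Y|X=x})\,dP_X(x)\ge\min\{1/4,B/2\}.
\]
\end{itemize}
\end{proposition}

The network constructed in Lemma C.3 of \citet{liu2021} is of the type in (a). Hence their Theorems 3.1 and 3.2 do not hold for an arbitrary solution of \eqref{minimax}. The gap is in the bound for their fourth error term, which treats the fitted training pairs as an independent sample from the generated law. Part (b) shows that the conditional bound in their Corollary 3.3 needs a further assumption, whatever the estimator. That the joint distance does not control the conditional one is known; see \citet{chem2024}.

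\subsection{Conditional sampling along a tour}\label{tour}

Let $n\ge4$, fix an integer $1\le m\le n/2$, and put $N=n-m$. The first $m$ observations provide landmarks, and the other $N$ provide responses.

\medskip\noindent\textbf{The tour.}
For $k=2,\dots,m$, join $X_k$ to a nearest point among $X_1,\dots,X_{k-1}$. Walk around the resulting tree, using each edge twice. List the distinct points $a_1,\dots,a_J$ in the order of their first visit, and put $a_{J+1}=a_1$. This is the classical tree-doubling tour \citep{rsl1977}, and the triangle inequality gives
\begin{equation}\label{length}
\sum_{j=1}^J\rho(a_j,a_{j+1})\le2\sum_{k=2}^m\min_{1\le i<k}\rho(X_k,X_i).
\end{equation}

\medskip\noindent\textbf{The cells.}
Let $h_0=\min_{j\ne k}\|a_j-a_k\|$, with $h_0=1$ if $J=1$. Draw $\zeta_1,\dots,\zeta_m$ independently and uniformly from $[0,1]$. Let $T(x)$ be the smallest $j\le J$ that minimizes
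\[
\|x-a_j\|^2+h_0^2\zeta_j/16 .
\]
The random offsets only serve to keep the cell boundaries away from the mass of $P_X$. If $a_{T(x)}$ is not a nearest landmark, then $\|x-a_{T(x)}\|\ge h_0/2$, and so $\|x-a_{T(x)}\|^2\le\min_j\|x-a_j\|^2+\|x-a_{T(x)}\|^2/4$. In all cases, therefore,
\begin{equation}\label{near}
\rho(x,a_{T(x)})\le\tfrac32\min_{1\le i\le m}\rho(x,X_i).
\end{equation}

\medskip\noindent\textbf{The positions.}
Call a noise value $\eta$ \emph{backward} if $F(\eta)<1/2$ and \emph{forward} otherwise. Put $V(\eta)=2F(\eta)$ in the first case and $V(\eta)=2F(\eta)-1$ in the second. Under $P_\eta$, the variable $V(\eta)$ is uniform on $[0,1]$ and the direction is an independent fair coin. Glue the ends of $[1,J+1]$ to form a circle, and define on it
\[
S(\eta,x)=T(x)+V(\eta),\qquad S_i=S(\eta_i,X_i).
\]

\medskip\noindent\textbf{The output.}
Start at $S(\eta,x)$ and move around the circle in the direction of $\eta$. Let $I(\eta,x)\in\{m+1,\dots,n\}$ be the index of the first of $S_{m+1},\dots,S_n$ that is met, the starting point included. Set
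\[
\Go(\eta,x)=Y_{I(\eta,x)} .
\]

\medskip
Our estimator $\hG$ is the following continuous version of $\Go$.

\begin{lemma}\label{network}
For every integer $\sW\ge8p$, Section \ref{impl} constructs a ReLU network $\hG$ of width at most $\sW$ and depth
\[
\sL\le C\,(m/\sW+qn/\sW^2+\log\sW)
\]
that satisfies \eqref{interp} almost surely and takes values in the convex hull of $Y_1,\dots,Y_n$. Moreover,
\begin{equation}\label{agree}
\Pr\{\hG(\eta_0,X_0)\ne\Go(\eta_0,X_0)\mid Z_1,\dots,Z_n\}\le n^{-2}.
\end{equation}
\end{lemma}

Thus $\hG$ is an exact global solution of \eqref{minimax} over networks of this size. It does not depend on $B$ or on the discriminator class.

\section{Non-asymptotic error analysis}\label{analysis}

When $B=\infty$ we assume that $P$ has a finite first moment. Write
\[
\eps_k=\E\,d_B(P_k,P),\qquad \beta_k=\E\min_{1\le i\le k}\rho(X_0,X_i),
\]
where $P_k$ is the empirical measure of $Z_1,\dots,Z_k$. Expectations include the training noise and the offsets. For $t\ge1$ define the rates
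\[
r_1(t)=t^{-1/2},\qquad r_2(t)=\{(1+\log t)/t\}^{1/2},\qquad r_k(t)=t^{-1/k}\quad(k\ge3).
\]

\subsection{Non-asymptotic error bounds}

\begin{theorem}\label{main}
Let $d,q\ge1$, $n\ge4$, $1\le m\le n/2$ and $0<B\le\infty$. For every $P$,
\[
\E\,d_B(P_{X,\hG},P)\le C\eps_n+3\beta_m .
\]
In particular, for $m=\lfloor n/2\rfloor$,
\begin{equation}\label{maineq}
\E\,d_B(P_{X,\hG},P)\le C\,\E\,d_B(P_n,P).
\end{equation}
The constants do not depend on $(n,m,d,q,B,P,P_\eta)$.
\end{theorem}

The proof gives $C=426$ in \eqref{maineq}; we have not tried to optimize this value. The form of the sampler matters, as the next example shows.

\begin{remark}
Returning the response of the nearest predictor, as in \citet{sen2017}, does not satisfy \eqref{intro}. Take $d=2n$. Let $X=0$ with probability $1/2$, and otherwise let $nX$ be a uniformly chosen coordinate vector. Let $Y=\1\{X\ne0\}$. Then $\E\,W_1(P_n,P)\le n^{-1/2}+2/n$. If the sample contains the origin, the nearest neighbor rule returns $0$ at all unobserved values of $X$, and these have mass at least $1/4$. Its $W_1$ error is then at least $1/4$.
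\end{remark}

We next make the rate explicit under a tail condition.

\begin{theorem}\label{tails}
Suppose that $\Lambda=\int_0^\infty\Pr(\|Z_0\|>t)^{1-1/p}\,dt$ is finite. If $n\ge4$ and $n/(2p)\le m\le n/2$, then
\[
\E\,W_1(P_{X,\hG},P)\le C\Lambda\, r_p(n).
\]
\end{theorem}

The integral $\Lambda$ is finite if $P$ has a moment of some order greater than $p/(p-1)$. For $p\ge3$, Markov's inequality gives $\Lambda\le4(\E\|Z_0\|^2)^{1/2}$. So if each coordinate has second moment at most one, then
\[
\E\,W_1(P_{X,\hG},P)\le C(d+q)^{1/2}n^{-1/(d+q)} .
\]
This is the bound stated in Theorem 3.1 of \citet{liu2021}, with the logarithm removed, with $W_1$ in place of the bounded Lipschitz metric, and with second moments in place of super-exponential tails. For $d=q=1$ the factor $\log n$ becomes $\sqrt{\log n}$. The network need not be larger in order than theirs. With $\sW=8p$ and $m=\lfloor n/p\rfloor$, Lemma \ref{network} gives $\sW^2\sL\le Cqn$ once $n\ge p^2\log p$.

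Neither the rate nor the prefactor can be improved, apart from the trivial caps $B$ and $\sqrt q$.

\begin{theorem}\label{sharp}
Let $p\ge3$, $n\ge4$ and $n/(2p)\le m\le n/2$, and put
\[
\Psi=\min\{B,\ q^{1/2},\ (d+q)^{1/2}n^{-1/(d+q)}\}.
\]
With suprema over all laws on $[0,1]^{p}$ and the infimum over all estimators $\tilde G$, possibly randomized,
\[
\frac{\Psi}{192}\le\inf_{\tilde G}\sup_P\E\,d_B(P_{X,\tilde G},P)\le\sup_P\E\,d_B(P_{X,\hG},P)\le C\Psi .
\]
The lower bound holds even if the estimator is told $P_X$.
\end{theorem}

The number of landmarks acts as a smoothing parameter. With fewer of them, $\hG$ also learns the individual conditional distributions, provided that these vary continuously.

\begin{theorem}\label{cond}
Let $P$ be supported on $[0,1]^p$. Suppose that $W_1(P_{Y|X=x},P_{Y|X=x'})\le H\|x-x'\|^\alpha$ on the support of $P_X$, where $0<\alpha\le1$. For $n\ge4$ and $1\le m\le n/2$,
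\[
\E\int W_1(P_{\hG(\eta,x)},P_{Y|X=x})\,dP_X(x)\le C\big\{H(d^{1/2}m^{-1/d})^\alpha+q^{1/2}r_q(n/m)\big\}.
\]
\end{theorem}

Balancing the two terms gives $n^{-\alpha/(d+2\alpha)}$ for $q=1$, $(\log n/n)^{\alpha/(d+2\alpha)}$ for $q=2$, and $n^{-\alpha/(d+q\alpha)}$ for $q\ge3$. These are the minimax rates found by \citet[Theorem 2.5]{park2026}. What Theorem \ref{cond} adds is that an exact solution of \eqref{minimax} attains them.

\subsection{Mitigating the curse of dimensionality}

Let $\mathcal N(t,A)$ be the least number of closed Euclidean balls of radius $t$ that cover $A$.

\begin{assumption}\label{low}
There are a set $A$ with $P(A)=1$ and numbers $R>0$, $s>2$ such that $\mathcal N(t,A)\le(R/t)^s$ for $0<t\le R$.
\end{assumption}

A bounded set of upper Minkowski dimension less than $s$ satisfies this covering bound for some $R$.

\begin{theorem}\label{lowdim}
Let $n\ge4$ and $m=\lfloor n/2\rfloor$. Under Assumption \ref{low},
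\[
\E\,W_1(P_{X,\hG},P)\le C\,\frac{s}{s-2}\,R\,n^{-1/s}.
\]
\end{theorem}

The ambient dimension appears neither in the exponent nor in the prefactor. The generator uses no knowledge of $A$, $R$ or $s$.

\section{Implementation}\label{impl}

We now build the network and prove Lemma \ref{network}. It consists of an encoder for $T$ and a univariate decoder. Each tuning constant below that must be small or large enough is taken to be the first admissible term of a geometric sequence, so that it is measurable. Let $\sigma(t)=\max\{t,0\}$.

\medskip\noindent\textbf{(a) The encoder.}
The index $T(x)$ maximizes the affine functions $\ell_j(x)=2\langle x,a_j\rangle-\|a_j\|^2-h_0^2\zeta_j/16$ over $j$. For $\tau>0$ put
\[
\tilde T(x)=\tau^{-1}\Big[\max_j\{\ell_j(x)+\tau j\}-\max_j\ell_j(x)\Big].
\]
Then $\tilde T(x)=T(x)$ whenever the numbers $\ell_j(x)$ differ pairwise by more than $\tau m$. Let $\tau_0=h_0^2/(32m^3n^2)$. For fixed $x$ and $Z_1,\dots,Z_n$, the probability over the offsets that two of these numbers are within $\tau_0m$ is at most
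\[
\frac{m^2}{2}\cdot\frac{32\,\tau_0m}{h_0^2}=\frac1{2n^2}.
\]
Almost surely, for each $i\le n$ the numbers $\ell_j(X_i)$ are distinct. We choose $\tau\le\tau_0$ so small that $\tilde T(X_i)=T(X_i)$ for all $i\le n$.

\medskip\noindent\textbf{(b) The decoder.}
Let $N_j$ be the number of indices $i\in\{m+1,\dots,n\}$ with $T(X_i)=j$. On the cell $\{T=j\}$ we have $\Go(t,x)=g_j(t)$ for a function $g_j$ of the noise alone. Since $F$ is monotone, $g_j$ is a step function with at most $2N_j+1$ jump points. Choose $b$ so large that all these points and $\eta_1,\dots,\eta_n$ lie in $(-b,b)$, and put $c(t)=\sigma(t+b)-\sigma(t-b)-b$. Define $g^\circ(3bj+t)=g_j(t)$ for $-3b/2\le t<3b/2$ and $j\le J$, and continue $g^\circ$ by its end values. Then $g^\circ$ has at most $2N+2J\le2n$ jump points, and
\[
\Go(t,x)=g^\circ\big(3bT(x)+c(t)\big).
\]

The points $t_i=3bT(X_i)+\eta_i$, $1\le i\le n$, are almost surely distinct. Let $E$ consist of these points and the jump points of $g^\circ$. For small $h_1>0$, define $g$ as follows. Put $g(t_i)=Y_i$. Put $g=g^\circ$ at the other points of $E$ and at all points at distance at least $h_1$ from $E$. Make $g$ affine on $[u-h_1,u]$ and on $[u,u+h_1]$ for each $u\in E$. Then $g$ is continuous and piecewise linear, with at most $9n$ breakpoints. The noise has no atoms and $E$ contains none of the points $3bj\pm b$. We can therefore take $h_1$ so small that, for every $j$, the functions $g$ and $g^\circ$ differ at $3bj+c(\eta)$ with $P_\eta$-probability at most $1/(2n^2)$. Set
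\[
\hG(\eta,x)=g\big(3b\tilde T(x)+c(\eta)\big).
\]
By construction $\hG$ satisfies \eqref{interp} and \eqref{agree} and has the stated range.

\medskip\noindent\textbf{(c) The size.}
Carrying $x$ and $c(\eta)$ through the layers takes $2d+2$ neurons. For affine functions $u_1,u_2,\dots$, the recursion $y_1=0$, $y_l=\sigma(y_{l-1}+u_{l-1}(x)-u_l(x))$ gives $y_l+u_l(x)=\max_{j\le l}u_j(x)$, using one neuron per layer. Split each of the two maxima in $\tilde T$ into at most $k=\lfloor\sW/8\rfloor$ groups and run the groups in parallel. This takes at most $\lceil m/k\rceil$ layers of width $2d+2+2k\le\sW$. Merging the groups by $\max\{u,v\}=\sigma(u-v)+\sigma(v)-\sigma(-v)$ takes $\lceil\log_2k\rceil$ further layers of width at most $3k+5\le\sW$.

For $g$ we use the following result of \citet{ylw2022}, restated as Lemma C.2 in \citet{liu2021}. Let $\sW\ge7q+1$ and $L\ge2$. A continuous piecewise linear map $\R\to\R^q$ that is constant on both unbounded pieces and has at most
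\[
2+(\sW-q-1)\Big\lfloor\frac{\sW-q-1}{6q}\Big\rfloor\Big\lfloor\frac L2\Big\rfloor
\]
breakpoints is a ReLU network of width at most $\sW$ and depth at most $L$. Thus depth $C(1+qn/\sW^2)$ suffices for $g$. Adding the depths proves Lemma \ref{network}. \qed

\section{Discussion}\label{disc}

We have shown that, under the joint Wasserstein loss, a conditional generator can match the empirical measure up to a universal constant, one distribution at a time. The generator is an exact solution of the Wasserstein minimax problem, and its rate on the cube is minimax optimal for $d+q\ge3$.

The result has limits. It concerns an explicitly selected solution, and we make no claim about the solution found by gradient methods. Like the empirical measure, $\hG$ essentially resamples observed responses, so it does not exploit smoothness of a density. For $d=q=1$, our lower bound argument gives only $n^{-1/2}$, which leaves a factor $\sqrt{\log n}$. We also do not know whether \eqref{intro} extends to Wasserstein distances of higher order, since our proof uses that $W_1$ comes from a norm.

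\begin{appendices}

\section{A high-level view of the error analysis}

Let $w_i$ be the conditional probability that $I(\eta_0,X_0)=i$, given the training data, the training noise and the offsets. Put $Q=\sum_{i=m+1}^nw_i\delta_{Z_i}$. The triangle inequality gives
\begin{equation}\label{decomp}
d_B(P_{X,\hG},P)\le
\underbrace{d_B(P_{X,\hG},P_{X,\Go})}_{\cE_1}
+\underbrace{d_B(P_{X,\Go},Q)}_{\cE_2}
+\underbrace{d_B(Q,P)}_{\cE_3}.
\end{equation}
The term $\cE_1$ is the price of continuity. The term $\cE_2$ is the cost of moving a new predictor to the selected one, and it is controlled by the length of the tour. The term $\cE_3$ is the stochastic error. Its weights are functions of the sample that they weight, so they cannot be treated as independent multipliers. We write $Q-P$ as a mixture of stratified samples of all sizes up to $N$, which bounds $\E\cE_3$ by a multiple of the average of $\eps_1,\dots,\eps_{N-1}$. The matching inequality then reduces that average to its last term. No supremum over a class of networks is taken.

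\section{Supporting lemmas and proofs}

We write $\nu f=\int f\,d\nu$. For a signed measure $\nu$ of total mass zero, let $\|\nu\|_\rho$ be the supremum of $\nu f$ over functions that are $1$-Lipschitz for $\rho$. Thus $d_B(\mu,\nu)=\|\mu-\nu\|_\rho$. This norm is a supremum of linear functionals, so it obeys Jensen's inequality. Note that $\eps_1=\E\rho(Z_1,Z_2)$. We read $k\eps_k$ and $kr_p(k)$ as $0$ when $k=0$.

\subsection{The error of the empirical measure}

The facts in this subsection are known in substance.

\begin{lemma}\label{cesaro}
(a) The sequence $\eps_k$ is nonincreasing, $k\eps_k$ is nondecreasing, and $\beta_k\le\eps_k$.

(b) There is a numerical constant $\gamma$ such that $\sum_{k=1}^n\eps_k\le\gamma n\eps_n$ for all $n\ge1$.
\end{lemma}

\begin{proof}
(a) The measure $P_{k+1}$ is the average of its leave-one-out versions, and $k(P_k-P)$ is a martingale. Jensen's inequality gives the two monotonicity statements. The test function $(x,y)\mapsto\min_{1\le i\le k}\rho(x,X_i)$ gives $\beta_k\le\eps_k$.

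(b) Let $Z_1',Z_2',\dots$ be an independent sample from $P$, and put $\nu=\sum_{i=1}^k(\delta_{Z_i}-\delta_{Z_i'})$. Then $\|\nu\|_\rho$ is the least cost of a perfect matching between the two samples of size $k$. Let $M_k=\E\|\nu\|_\rho$ and $M_0=0$. By Jensen's inequality and the triangle inequality, $k\eps_k\le M_k\le2k\eps_k$. \citet{yangyu2026} prove that in every metric space
\[
\sum_{k=1}^nM_k/k\le(2-n^{-1/2})M_n ,
\]
which gives (b) with $\gamma=4$. Inequalities of this kind arose in work on the online matching problem of \citet{gupta2019}; see \citet{yangyu2026} for their history. Since that paper is a recent preprint, we include a direct proof with $\gamma=39$. This value is enough for all our theorems.

Fix $k\ge1$ and put $\Delta(u,v)=\|\nu+\delta_u-\delta_v\|_\rho-\|\nu\|_\rho$. We claim that
\begin{equation}\label{tri}
\Delta(u,v)\le\Delta(u,z)+\Delta(z,v).
\end{equation}
Superimpose optimal matchings for $\nu+\delta_u-\delta_z$ and $\nu+\delta_z-\delta_v$, treating all points as labelled vertices. Replace the two edges at $z$ by one edge joining their other ends, which does not increase the cost. Then add an auxiliary edge $uv$. The result is a $2$-regular bipartite multigraph, so it splits into two perfect matchings. Deleting the auxiliary edge from the one that contains it leaves a matching for $\nu$. The other is a matching for $\nu+\delta_u-\delta_v$. This proves \eqref{tri}.

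The function $\psi(u)=\int\{\Delta(u,z)+\Delta(z,u)\}\,dP(z)$ is nonnegative by convexity of the norm. It is $2$-Lipschitz for $\rho$, and $\E P\psi=2(M_{k+1}-M_k)$. Let $\pi$ be an optimal matching for $\nu$. Removing a matched pair shows that $\Delta(Z'_{\pi(j)},Z_j)\le-\rho(Z_j,Z'_{\pi(j)})$. By \eqref{tri},
\[
\Delta(Z'_{\pi(j)},Z_i)\le-\rho(Z_j,Z'_{\pi(j)})+\Delta(Z_j,z)+\Delta(z,Z_i).
\]
Average over $i,j\le k$ and $z\sim P$, and take expectations. Since $\E\Delta(Z'_j,Z_i)=M_{k-1}-M_k$ for fixed $i,j$, we get
\begin{equation}\label{rec}
M_k/k\le M_k-M_{k-1}+\E P_k\psi .
\end{equation}

Next, an optimal coupling of $P_{4k}$ and $P$ sends each $Z_i$ to a probability measure $\nu_i$, with $\sum_{i=1}^{4k}\nu_i=4kP$. Split the indices into four groups of size $k$. For each group $\Gamma$ and each nonnegative $f$ that is $1$-Lipschitz for $\rho$,
\[
\frac1k\sum_{i\in\Gamma}f(Z_i)-4Pf\le\frac1k\sum_{i\in\Gamma}\int\rho(Z_i,z)\,d\nu_i(z).
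\]
The four right sides have average $d_B(P_{4k},P)$. Hence $\E\sup_f(P_kf-4Pf)\le\eps_{4k}$, the supremum being over such $f$. Taking $f=\psi/2$ in \eqref{rec} yields
\[
\eps_k\le(M_k-M_{k-1})+8(M_{k+1}-M_k)+2\eps_{4k}.
\]
Sum over $k\le n$, and use $M_{n+1}-M_1\le M_n$ and part (a):
\[
\sum_{k=1}^n\eps_k\le9M_n+\frac12\sum_{k=1}^{4n}\eps_k\le18n\eps_n+\frac12\sum_{k=1}^n\eps_k+\frac32n\eps_n .
\]
Rearranging gives $\gamma=39$.
\end{proof}

The next lemma uses the chaining argument of \citet{dudley1969} and \citet{blg2014}, and the decomposition into shells used by \citet{fg2015} and \citet{lei2020}. We give the proof to show that the constants are numerical.

\begin{lemma}\label{rates}
Let $B=\infty$ and $n\ge1$.

(a) Under Assumption \ref{low}, $\eps_n\le C\frac{s}{s-2}Rn^{-1/s}$.

(b) For a law on a ball of radius $R$ in $\R^k$, $\eps_n\le CR\,r_k(n)$.

(c) For a law on $\R^p$ with $p\ge2$, $\eps_n\le C\Lambda\,r_p(n)$.
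\end{lemma}

\begin{proof}
(a) Let $A_j$ be the set of centers of a minimal cover of $A$ by balls of radius $R2^{-j}$, so that $|A_j|\le2^{js}$. Choose $l$ with $2^l\le n^{1/s}<2^{l+1}$. For $z\in A$, let $\varphi_l(z)$ be a point of $A_l$ nearest to $z$. For $j=l,\dots,1$, let $\varphi_{j-1}(z)$ be a point of $A_{j-1}$ nearest to $\varphi_j(z)$, with a fixed rule for ties. If $f$ is $1$-Lipschitz, then $f\circ\varphi_0$ is constant and $|f-f\circ\varphi_l|\le R2^{-l}$. Moreover, $f\circ\varphi_j-f\circ\varphi_{j-1}$ is a function of $\varphi_j$ bounded by $3R2^{-j}$. By the Cauchy--Schwarz inequality, $\sum_{a\in A_j}\E|(P_n-P)(\varphi_j=a)|\le(|A_j|/n)^{1/2}$. Therefore
\[
\eps_n\le2R2^{-l}+3Rn^{-1/2}\sum_{j=1}^l2^{j(s/2-1)}\le\Big(4+\frac3{1-2^{1-s/2}}\Big)Rn^{-1/s},
\]
which implies (a).

(b) For $k\ge3$ apply (a), since the ball has covering numbers at most $(3R/t)^k$ for $t\le3R$. For $k=1,2$, every law on $[0,1]^k$ satisfies $\eps_n\le Cr_k(n)$ by \citet[Theorem 3 and (12)]{bl2021}, and we rescale.

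(c) For $l\in\mathbb Z$, let $\pi_l$ be the probability of the shell $\{2^{l-1}<\|z\|\le2^l\}$. Let $n_l$ be the number of sample points in it and $P^l$ the conditional law on it. For $1$-Lipschitz $f$ with $f(0)=0$,
\[
n(P_n-P)f=\sum_l\Big[\sum_{i:\,Z_i\text{ in shell }l}\{f(Z_i)-P^lf\}+(n_l-n\pi_l)P^lf\Big].
\]
By (b), the expected supremum of the $l$th term is at most $C2^l\E\{n_lr_p(n_l)\}+2^l\E|n_l-n\pi_l|$. We have $n_lr_p(n_l)\le n_l^{1-1/p}n^{1/p}r_p(n)$, and
\[
\E|n_l-n\pi_l|\le\min\{2n\pi_l,(n\pi_l)^{1/2}\}\le2(n\pi_l)^{1-1/p}.
\]
Jensen's inequality now gives $\eps_n\le Cr_p(n)\sum_l2^l\pi_l^{1-1/p}$. The sum is at most $4\Lambda$, because $\pi_l\le\Pr(\|Z_0\|>t)$ for $2^{l-2}\le t\le2^{l-1}$.
\end{proof}

\subsection{Spacing-weighted empirical measures}

We first compare a stratified sample with an independent one, in the spirit of the comparison of sampling with and without replacement by \citet{hoeffding1963}.

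\begin{lemma}\label{strata}
Let $P=K^{-1}\sum_{b=1}^KP^b$ for probability measures $P^b$, and let $\xi_b\sim P^b$ be independent. Let $\cB$ be an independent, uniformly random subset of $\{1,\dots,K\}$ of size $k$. Then
\[
\E\Big\|\sum_{b\in\cB}(\delta_{\xi_b}-P)\Big\|_\rho\le3k\eps_k .
\]
\end{lemma}

\begin{proof}
Assume $k\ge1$. Draw labels $b_1,\dots,b_k$ independently and uniformly from $\{1,\dots,K\}$. We may generate $\cB$ by completing the set of drawn labels, uniformly at random, to a set of size $k$. Put $\xi_i'=\xi_{b_i}$ if the label $b_i$ has not occurred before, and otherwise let $\xi_i'$ be a fresh draw from $P^{b_i}$. The $\xi'_i$ are independent with law $P$. So $\Sigma=\sum_{i=1}^k(\delta_{\xi_i'}-P)$ satisfies $\E\|\Sigma\|_\rho=k\eps_k$.

By symmetry, given $\cB$, each $b\in\cB$ occurs once on average. It occurs at least once with a probability $\pi$ that depends on neither $b$ nor $\cB$. The expected number of distinct labels is $k\pi\ge k-\binom k2/K\ge k/2$. Now
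\begin{align*}
\E[\Sigma\mid\cB,\xi_1,\dots,\xi_K]&=\pi\sum_{b\in\cB}(\delta_{\xi_b}-P)+(1-\pi)\sum_{b\in\cB}(P^b-P),\\
\E[\Sigma\mid\cB]&=\sum_{b\in\cB}(P^b-P).
\end{align*}
Both conditional expectations have expected norm at most $k\eps_k$. The quantity in the lemma is thus at most $\pi^{-1}(2-\pi)k\eps_k\le3k\eps_k$.
\end{proof}

\begin{lemma}\label{spacing}
Let $N\ge2$, and let $(U_i,Z_i)$, $1\le i\le N$, be independent and identically distributed. Suppose that $U_i$ is uniform on the circle $\R/\mathbb Z$ and $Z_i\sim P$, with arbitrary dependence between the two. Let $g_i^-$ and $g_i^+$ be the lengths of the gaps between consecutive positions just before and just after $U_i$. Then
\[
\E\Big\|\sum_{i=1}^N\frac{g_i^-+g_i^+}2\,\delta_{Z_i}-P\Big\|_\rho\le\frac{25}{N-1}\sum_{k=1}^{N-1}\eps_k\le25\gamma\,\eps_{N-1}.
\]
\end{lemma}

\begin{proof}
The weights sum to one, so the signed measure in the statement equals $\int_0^1\Sigma_s\,ds$, where
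\[
\Sigma_s=\frac12\sum_{i=1}^N\big(\1\{g_i^->s\}+\1\{g_i^+>s\}\big)(\delta_{Z_i}-P).
\]
Given $(U_i,Z_i)$, each of its two gaps exceeds $s$ with probability $(1-s)^{N-1}$. The triangle inequality gives $\E\|\Sigma_s\|_\rho\le N(1-s)^{N-1}\eps_1$, and hence
\begin{equation}\label{large}
\int_{1/2}^1\E\|\Sigma_s\|_\rho\,ds\le2^{-N}\eps_1\le\frac{\eps_1}{N-1}.
\end{equation}
Now fix $0<s\le1/2$.

\medskip\noindent\emph{Step 1: random marking.}
Let $K=\lfloor1/(2s)\rfloor$ and $h=1/K$, so that $2s\le h\le4s$. Starting from an independent uniform point $\theta$, cut the circle into $K$ half-open blocks of length $h$. In each block choose one of its four quarters, uniformly and independently. Call $i$ \emph{marked} if $U_i$ lies in the chosen quarter of its block and one of the following holds:
\begin{itemize}
\item this quarter is in the second half of the block and $g_i^->s$;
\item this quarter is in the first half of the block and $g_i^+>s$.
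\end{itemize}
A quarter has length at most $s$, so each block contains at most one marked index. A half has length at least $s$, so the arc that must be empty for $i$ to be marked lies inside the block of $U_i$.

Given the data, $i$ is marked with probability $(\1\{g_i^->s\}+\1\{g_i^+>s\})/8$. Therefore
\begin{equation}\label{mark}
\Sigma_s=4\,\E\Big[\sum_{i\text{ marked}}(\delta_{Z_i}-P)\ \Big|\ (U_i,Z_i)_{i\le N}\Big].
\end{equation}
The number $\kappa$ of marked indices has mean $\lambda=\lambda(s)=\frac N4(1-s)^{N-1}$.

\medskip\noindent\emph{Step 2: the marked observations form a stratified sample.}
Condition on $\theta$. Let $P^b$ be the law of $Z_1$ given that $U_1$ lies in block $b$, so that $P=K^{-1}\sum_bP^b$. Condition also on the block to which each index belongs, and let $n_b$ be the number of indices in block $b$. By Step 1, the contents and marks of different blocks are then independent. Given $(U_i,Z_i)$, an index $i$ in block $b$ is marked with probability $\frac14(1-s/h)^{n_b-1}$, and this does not depend on $(U_i,Z_i)$. At most one index of the block is marked. So for $n_b\ge1$ and every Borel set $A$,
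\[
\Pr(\text{block $b$ has a marked index $i$ with }Z_i\in A)=\frac{n_b}4(1-s/h)^{n_b-1}P^b(A).
\]
Consequently, given the set $\cB$ of blocks that have a mark, the marked observations are independent with laws $P^b$, $b\in\cB$. This conditional law does not involve the block memberships, so it remains valid when we condition on $\theta$ and $\cB$ alone. Given $\theta$, the vector $(n_b)$ is exchangeable. Hence, given $\theta$ and $\kappa$, the set $\cB$ is uniform among the sets of size $\kappa$. Lemma \ref{strata} and \eqref{mark} yield
\[
\E\|\Sigma_s\|_\rho\le12\,\E[\kappa\,\eps_\kappa].
\]

\medskip\noindent\emph{Step 3: integration over $s$.}
Lemma \ref{cesaro}(a) implies $k\eps_k\le(j-1+k)\eps_j$ for all $k\ge0$ and $j\ge1$. With $j=\lceil\lambda\rceil$ this gives $\E[\kappa\eps_\kappa]\le2\lambda\eps_{\lceil\lambda\rceil}$. Since $-\lambda'(s)\ge(N-1)\lambda(s)$ and $N/4\le N-1$,
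\[
\int_0^{1/2}\E\|\Sigma_s\|_\rho\,ds\le\frac{24}{N-1}\int_0^{N/4}\eps_{\lceil\lambda\rceil}\,d\lambda\le\frac{24}{N-1}\sum_{k=1}^{N-1}\eps_k .
\]
Adding \eqref{large} proves the first inequality of the lemma. The second is Lemma \ref{cesaro}(b).
\end{proof}

\subsection{Bounding the error terms}

Let $\cT=(X_1,\dots,X_m,\zeta_1,\dots,\zeta_m)$. It determines the tour and the cells. Given $\cT$, the $N+1$ pairs $(S_i,Z_i)$ with $i\in\{0,m+1,\dots,n\}$ are independent and identically distributed, and $Z_i\sim P$. Their positions have no atoms, and the direction of $\eta_0$ is an independent fair coin. We abbreviate $I=I(\eta_0,X_0)$.

\medskip\noindent\textbf{Bounding $\cE_1$.}
Both $\hG$ and $\Go$ take values in the convex hull of $Y_1,\dots,Y_n$. Its $\rho$-diameter is $\max_{i,j}\rho(Y_i,Y_j)\le\sum_{i=1}^{n-1}\rho(Z_i,Z_{i+1})$. Couple the two generators through $(\eta_0,X_0)$. By \eqref{agree} and Lemma \ref{cesaro}(a),
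\begin{equation}\label{E1}
\E\cE_1\le n^{-2}(n-1)\eps_1\le\eps_n .
\end{equation}

\medskip\noindent\textbf{Bounding $\cE_2$.}
The pairs $(X_0,Y_I)$ and $(X_I,Y_I)$ couple $P_{X,\Go}$ and $Q$. Hence $\E\cE_2\le\E\rho(X_0,X_I)$. Order the $N+1$ positions around the circle, and let $i^+$ be the successor of $i$. The index $I$ is the successor or the predecessor of $0$, according to the coin. By exchangeability, in either case
\[
\E\rho(X_0,X_I)=\frac1{N+1}\,\E\sum_i\rho(X_i,X_{i^+}).
\]
By \eqref{near}, replacing each $X_i$ by $a_{T(X_i)}$ changes the right side by at most $3\beta_m$. After this replacement the cycle visits landmarks in the order of the tour, so it is no longer than the tour. By \eqref{length}, Lemma \ref{cesaro} and $N\ge n/2$,
\begin{equation}\label{E2}
\E\cE_2\le3\beta_m+\frac2{N+1}\sum_{k=1}^{m-1}\beta_k\le3\beta_m+4\gamma\eps_n .
\end{equation}

\medskip\noindent\textbf{Bounding $\cE_3$.}
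Condition on $\cT$, and let $\Phi$ be the distribution function of $S_0$ on $[1,J+1]$. It is continuous. So the variables $U_i=\Phi(S_i)$ are uniform and almost surely have the same order as the $S_i$. Up to a null set, $I=i$ exactly when $U_0$ lies in the gap before $U_i$ and $\eta_0$ is forward, or $U_0$ lies in the gap after $U_i$ and $\eta_0$ is backward. Thus $w_i=(g_i^-+g_i^+)/2$, where the gaps are those of $U_{m+1},\dots,U_n$. Since $N-1\ge n/4$, Lemmas \ref{spacing} and \ref{cesaro}(a) give
\begin{equation}\label{E3}
\E\cE_3\le25\gamma\,\eps_{N-1}\le100\gamma\,\eps_n .
\end{equation}

\subsection{Proofs of the theorems}

\begin{proof}[Proof of Theorem \ref{main}]
Insert \eqref{E1}, \eqref{E2} and \eqref{E3} into \eqref{decomp} to get
\[
\E\,d_B(P_{X,\hG},P)\le(104\gamma+1)\eps_n+3\beta_m .
\]
For $m=\lfloor n/2\rfloor$ we have $\beta_m\le\eps_m\le(n/m)\eps_n\le3\eps_n$. So \eqref{maineq} holds with $C=104\gamma+10$, which is $426$ for $\gamma=4$.
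\end{proof}

\begin{proof}[Proofs of Theorems \ref{tails} and \ref{lowdim}]
Take $B=\infty$. For Theorem \ref{tails}, note that $\E\|Z_0\|\le\Lambda$. Lemma \ref{rates}(c) gives $\eps_n\le C\Lambda r_p(n)$ and $\beta_m\le\eps_m\le C\Lambda r_p(m)$. Also $r_p(m)\le(2p)^{1/p}r_p(n)\le2r_p(n)$. The claim now follows from Theorem \ref{main}. Theorem \ref{lowdim} follows from \eqref{maineq} and Lemma \ref{rates}(a).
\end{proof}

\begin{proof}[Proof of Theorem \ref{sharp}]
For the upper bound, apply Theorem \ref{tails} with $\Lambda\le\sqrt p$. In addition, $\hG$ takes values in $[0,1]^q$, so a coupling that keeps $X$ fixed shows that the error is at most $\min\{2B,\sqrt q\}$.

For the lower bound, put $t=\min\{\sqrt q,\ \sqrt p\,n^{-1/p}/24\}$. The unit ball of $\R^k$ has volume at most $(2\pi e/k)^{k/2}$. Hence a maximal subset of $[0,1]^k$ with pairwise distances at least $t$ has at least $\{k/(2\pi et^2)\}^{k/2}$ points. Take such sets $\mathcal X\subset[0,1]^d$ and $\mathcal Y\subset[0,1]^q$. Since $t\le\sqrt q$, we may require $\mathcal Y$ to contain two opposite corners. Delete one point of $\mathcal Y$ if needed to make its size even. As $d^dq^q\ge(p/2)^p$ and $4\pi e<36$,
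\[
|\mathcal X|\,|\mathcal Y|\ge\frac12\Big(\frac p{4\pi et^2}\Big)^{p/2}\ge\frac12\,4^pn\ge8n .
\]
Split $\mathcal X\times\mathcal Y$ into $K\ge4n$ pairs $\{z_k^+,z_k^-\}$, the two points of each pair having the same predictor. For $\omega\in\{+,-\}^K$, let $P^\omega$ be uniform on the $K$ points $z_k^{\omega_k}$. Under every $P^\omega$ the predictor is uniform on $\mathcal X$. So $\tilde P=P_{X,\tilde G}$ is determined by the data and the randomness of the estimator.

The open balls $O_k^\pm$ of radius $t/2$ around the points $z_k^\pm$ are disjoint. Mass brought to $z_k^\pm$ from outside its ball costs at least $t'=\min\{t/2,2B\}$ per unit. If $\mathcal U$ is the set of pairs that contain no observation, then
\[
d_B(\tilde P,P^\omega)\ge t'\sum_{k\in\mathcal U}\{K^{-1}-\tilde P(O_k^{\omega_k})\}.
\]
Draw $\omega$ uniformly. Given the data and the randomness of the estimator, the signs $\omega_k$ with $k\in\mathcal U$ are still fair. The conditional mean of the right side is therefore at least $t'\{(K-n)/K-1/2\}\ge t'/4\ge\Psi/192$. Some $\omega$ has at least this risk.
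\end{proof}

\begin{proof}[Proof of Theorem \ref{cond}]
Take $B=\infty$. By \eqref{agree}, replacing $\hG$ by $\Go$ changes the risk by at most $\sqrt q\,n^{-2}$. Condition on $\cT$. Let $\pi_j=P_X(T=j)$, let $\mu_j$ be the law of $Y$ given $T(X)=j$, and let $\hat\mu_j$ be the law of $\Go(\eta,x)$ for $T(x)=j$. Cells with $\pi_j=0$ can be ignored.

We first bound the bias. Given $X_0$, draw $X'$ from $P_X$ conditioned on the cell of $X_0$. Then $X'\sim P_X$, and \eqref{near} gives $\E\|X_0-X'\|\le3\beta_m$. By convexity of $W_1$ and Jensen's inequality,
\[
\E\,W_1(\mu_{T(X_0)},P_{Y|X=X_0})\le H\,\E\|X_0-X'\|^\alpha\le H(3\beta_m)^\alpha .
\]
Moreover, $\beta_m\le4\sqrt d\,m^{-1/d}$. For $d=1$, exchangeability gives $\beta_m\le2/(m+1)$. For $d\ge2$ and $t\le\sqrt d$, cut $[0,1]^d$ into at most $(2\sqrt d/t)^d$ cubes of diameter at most $t$. Since $u(1-u)^m\le1/m$ on $[0,1]$, we get $\Pr(\min_{1\le i\le m}\|X_0-X_i\|>t)\le\min\{1,(2\sqrt d/t)^d/m\}$, and we integrate over $t$.

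For the stochastic error, condition also on $T(X_{m+1}),\dots,T(X_n)$, and recall the counts $N_j$ of Section \ref{impl}. Suppose that $N_j\ge2$. Glue the two ends of $[j,j+1]$ and run the sampling rule on this small circle. Its output law is the weighted measure of Lemma \ref{spacing} for the pairs $(V(\eta_i),Y_i)$ in cell $j$. The output differs from that of $\Go$ only if the search reaches an end of the interval before it meets an observation, which has probability $1/(N_j+1)$. By Lemmas \ref{spacing} and \ref{rates}(b), the conditional mean of $W_1(\hat\mu_j,\mu_j)$ is at most
\[
\frac{\sqrt q}{N_j+1}+C\sqrt q\,r_q(N_j-1)\le C\sqrt q\,r_q(N_j+1).
\]
The last bound is trivial for $N_j\le1$. Given $\cT$, the count $N_j$ is binomial with parameters $N$ and $\pi_j$. Hence
\[
\E\sum_j\frac{\pi_j}{N_j+1}\le\frac m{N+1}\le\frac{2m}n\le1 .
\]
The function $u\mapsto r_q(1/u)$ is concave and nondecreasing on $(0,1]$. Jensen's inequality gives
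\[
\E\sum_j\pi_jW_1(\hat\mu_j,\mu_j)\le C\sqrt q\,r_q\Big(\frac n{2m}\Big)\le C\sqrt q\,r_q(n/m).
\]
Adding the three contributions completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{counter}]
(a) Let $f$ be the $\rho$-distance to the support $\{(1,1),(-1,-1)\}$, so that $Pf=0$. For every $y$, one of the points $(1,y)$ and $(-1,y)$ is at Euclidean distance at least $1$ from the support. Under $P_{X,G}$ the predictor is a fair sign independent of the response. Hence $P_{X,G}f\ge\frac12\min\{1,2B\}$.

(b) Let $X$ be uniform on $2n$ points of $[0,1]$, and let $Y=\omega(X)$, where the values of $\omega$ are independent fair bits. At least half of the points are unobserved, and their bits remain fair given the data. For every law $\mu$ we have $d_B(\mu,\delta_0)+d_B(\mu,\delta_1)\ge\min\{1,2B\}$. The risk averaged over $\omega$ is thus at least $\frac14\min\{1,2B\}$, and some $\omega$ has at least this risk.
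\end{proof}

\end{appendices}
\end{document}
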